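\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Two-sided convergence conditions for feedback optimization\\ with models identified in closed loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A steady-state sensitivity fitted to closed-loop data is biased, and the bias can destabilize feedback optimization. L{\o}vland, Imsland and Grimstad proved convergence when a certain matrix is positive definite, and divergence when it is negative definite. We treat the cases in between. Our main result is that a single index $\chi$ of the data generating system governs convergence. The method converges for all strictly convex costs if and only if $\chi=0$. For small $\chi>0$, the largest condition number up to which it converges for all smooth strongly convex costs is $\chi^{-2}$, up to constant factors independent of the dimension. Quadratic costs are therefore the worst case up to such a factor. We also characterize the systems for which no cost gives convergence, and find exact thresholds for norm-bounded bias, for plants with two inputs, and for data collected under perfect tracking.
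\end{abstract}

\section{Introduction}
\subsection{Feedback optimization}
Feedback optimization steers a plant to its best steady state by running an optimization algorithm on measured outputs \cite{hauswirth}. Its simplest form, the Online Approximate Gradient (OAG) method, needs only an estimate $\hat\Pi$ of the steady-state sensitivity $\Pi$. It is tempting to obtain this estimate by regression on operating records. However, such records are usually produced under feedback, which correlates the input with the disturbance and biases the regression \cite{forssell}.

L{\o}vland, Imsland and Grimstad \cite{lovland} computed this bias for linear plants and studied its effect on OAG. In terms of $M=\Pi\hat\Pi^T$, their main theorem states that OAG converges for every strictly convex, radially unbounded cost if
\begin{equation}
M+M^T\succ0. \tag{C}\label{eq:C}
\end{equation}
They also showed that it diverges if $M+M^T\prec0$. For a multivariable plant, neither condition need hold. The outcome then generally depends on the cost, and the simulations in \cite{lovland} show convergence after (\ref{eq:C}) has failed. We ask how ill-conditioned a cost must be before a given biased model fails on it.

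\subsection{Related work}
Colombino, Simpson-Porco and Bernstein \cite{colombino} certify OAG under model error by matrix inequalities which impose strong monotonicity in a common quadratic norm. Their tests cover input constraints and nonlinear plants, which we do not consider. In our setting they can be arbitrarily conservative (Example~\ref{ex:monotone}).

For quadratic costs with no bound on the condition number, the question is one of matrix theory. The matrices $M$ for which $-MH$ is stable for all $H\succ0$ are described by the theory of $H$-stability \cite{carlsonschneider,carlson}, and Theorem~\ref{thm:main}(iii) is a nonlinear version of Carlson's criterion. Likewise, the matrix part of Theorem~\ref{thm:never} is essentially Ballantine's description of products of three positive definite matrices \cite{ballantine}; we include a proof. Theorem~\ref{thm:tracking} is a three-factor, nonlinear relative of Strang's condition for positivity of a Jordan product \cite{strang}.

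For nonlinear costs, OAG is a Lur'e system. We use the multipliers of Popov and of Zames and Falb \cite{zames,safonov}, and the homotopy argument of Megretski and Rantzer \cite{megretski}. Such tools are familiar in optimization \cite{lessard}. They give sufficient conditions, and for general Lur'e systems, stability for all linear gains does not imply nonlinear stability \cite{barabanov}. Our index is read off the normalized numerical range \cite{lins}. Related sets are used for stability analysis of linear loops; see \cite{zhang}.

\subsection{Contributions}
Theorem~\ref{thm:main} replaces (\ref{eq:C}) by a sufficient and a necessary condition which differ only by a universal constant, and which coincide for the class of costs in \cite{lovland}. It applies to every invertible model in every dimension. The main new step is Proposition~\ref{prop:construct}, which constructs a multiplier from the index $\chi$. Theorem~\ref{thm:never} replaces the divergence condition of \cite{lovland} by an exact one. Theorems~\ref{thm:margin} and~\ref{thm:tracking} and Corollary~\ref{cor:planar} give sharp constants in three special settings. We also correct a remark in \cite{lovland} about perfect tracking (Example~\ref{ex:tracking}).

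\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $z^*$ for the conjugate transpose and $M_s=(M+M^T)/2$. For $\kappa\ge1$, let
\[
c(\kappa)=\frac{2\sqrt\kappa}{\kappa+1},\qquad a(\kappa)=\frac{\kappa-1}{\kappa+1}.
\]
Then $a(\kappa)^2+c(\kappa)^2=1$ and
\begin{equation}
\frac{4}{\kappa+3}\le c(\kappa)^2<\frac4\kappa. \label{eq:cbounds}
\end{equation}

\section{Convergence of feedback optimization}
\subsection{Linear unconstrained setup}
As in \cite{lovland}, the task is to minimize $\phi(y)$ over $u\in\R^n$, where $y=\Pi u+w$, the matrix $\Pi$ is invertible and $w$ is constant. The OAG method is $\dot u=-\varepsilon\hat\Pi^T\nabla\phi(y)$ with $\varepsilon>0$. We move the minimizer of $\phi$ to the origin, set $\phi(0)=0$ and rescale time, which gives
\begin{equation}
\dot y=-M\nabla\phi(y),\qquad M=\Pi\hat\Pi^T. \label{eq:oag}
\end{equation}
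We say that OAG \emph{converges} if the origin of (\ref{eq:oag}) is globally asymptotically stable. When solutions are not unique, this refers to all of them. Multiplying $M$ or $\phi$ by a positive number only rescales time, and we do so freely.

Let $\F$ be the class of differentiable, strictly convex, radially unbounded costs. Let $\F_\kappa\subset\F$ consist of those which are $\mu$-strongly convex with $L$-Lipschitz gradient, for some $\mu>0$ and $L=\kappa\mu$. For such a cost, the gradients $g,g'$ at any two points $y,y'$ satisfy \cite[Thm.~2.1.12]{nesterov}
\begin{equation}
\mu L|y-y'|^2+|g-g'|^2\le(\mu+L)(y-y')^T(g-g'). \label{eq:sector}
\end{equation}

\subsection{A misalignment index}
For invertible $M$, define
\begin{equation}
\chi(M)=\max_{\substack{z\in\C^n\setminus\{0\}\\ \re z^*Mz\le0}}\frac{|z^*Mz|}{|z|\,|Mz|}\in[0,1], \label{eq:chi}
\end{equation}
with $\chi(M)=0$ if no $z$ is feasible. Condition (\ref{eq:C}) says exactly that no $z$ is feasible. The index instead measures how severe the violations are. Complex vectors are needed to detect oscillatory instability.

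Throughout, we write
\[
A=M^{-1},\qquad W_\omega=I+\omega^2A^TA.
\]
Substituting $Az$ for $z$ in (\ref{eq:chi}) shows that $\chi(A)=\chi(M)$.

\subsection{Stability, multipliers and misalignment}
We start with a stability test of Popov and Zames--Falb type. Appendix~\ref{app:test} proves it in the form needed here. Call $\psi$ a \emph{multiplier} if
\begin{equation}
\psi(\omega)=\alpha_0+\sum_{j=1}^{J}\frac{\alpha_j\omega^2}{\omega^2+\lambda_j^2}, \label{eq:psi}
\end{equation}
where $\lambda_j>0$ and the $\alpha_j\ge0$ are not all zero.

\begin{proposition}[Multiplier test]\label{prop:test}
Let all eigenvalues of $M$ have positive real part, and let $0<c_0<c(\kappa)$. Suppose that a multiplier $\psi$ satisfies
\begin{equation}
2\omega|\im z^*Az|\le c_0\,z^*W_\omega z+\frac{\omega^2}{\psi(\omega)}\re z^*Az \label{eq:fdi}
\end{equation}
for all $\omega>0$ and $z\in\C^n$. Then (\ref{eq:oag}) is globally exponentially stable for every $\phi\in\F_\kappa$.
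\end{proposition}

By the arithmetic-geometric mean inequality, (\ref{eq:fdi}) holds with $\psi\equiv c_0/\beta$ if $\beta>0$ and, for all $z$,
\begin{equation}
(\im z^*Az)^2\le|z|^2\left(c_0^2|Az|^2+\beta\re z^*Az\right). \label{eq:popov}
\end{equation}
In general we let $\psi$ vary with frequency, so that it can adapt to the different timescales of $M$.

\begin{proposition}[Existence of a multiplier]\label{prop:construct}
For every invertible $M$ and every $c_0>3\chi(M)$, some multiplier satisfies (\ref{eq:fdi}).
\end{proposition}
\begin{proof}
Write $\chi=\chi(A)$. Suppose first that $A_s\succeq0$. The unit vectors with $|\im z^*Az|\ge c_0|Az|$ form a compact set, on which $\re z^*Az>0$ because $c_0>\chi$. Hence (\ref{eq:popov}) holds on this set for large $\beta$. It holds for the other unit vectors since $\re z^*Az\ge0$.

Suppose now that $A_s\not\succeq0$, so that $\chi>0$. For $x\ge0$, let
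\begin{equation}
m(x)=\min_{v\in\R^n:\ v^TAv<0}\frac{|v|^2+x|Av|^2}{-v^TAv}. \label{eq:m}
\end{equation}
This is the reciprocal of the largest eigenvalue of $-(I+xA^TA)^{-1}A_s$, and the minimum is attained. Fix $\omega>0$ and put
\[
B=W_\omega+m(\omega^2)A_s.
\]
Then $B\succeq0$, and a minimizer $e\in\R^n$ in (\ref{eq:m}) satisfies $Be=0$. We claim that for all $z\in\C^n$,
\begin{equation}
2\omega|\im z^*Az|\le\chi\max\{z^*W_\omega z,\ z^*Bz\}. \label{eq:claim}
\end{equation}

If $\re z^*Az\le0$, the definition of $\chi$ gives
\begin{equation}
2\omega|\im z^*Az|\le2\omega\chi|z||Az|\le\chi\,z^*W_\omega z. \label{eq:left}
\end{equation}
If $\re z^*Az>0$, then $z^*W_\omega z<z^*Bz$. Consider $z_t=z+te$ for real $t$. Along this line $z_t^*Bz_t$ is constant, while $z_t^*W_\omega z_t\to\infty$ in both directions. So there are $t_-<0<t_+$ at which
\[
z_t^*W_\omega z_t=z_t^*Bz_t=z^*Bz.
\]
At these two points $\re z_t^*Az_t=0$, and (\ref{eq:left}) gives $2\omega|\im z_t^*Az_t|\le\chi z^*Bz$. Since $e^TAe$ is real, $\im z_t^*Az_t$ is affine in $t$. The same bound therefore holds at $t=0$, which proves (\ref{eq:claim}).

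Let $\nu=c_0/\chi-1>2$. The function $m$ is concave, and Appendix~\ref{app:rational} uses this to construct a function $F$ with
\begin{equation}
m\le F\le\nu m\ \text{ on }[0,\infty),\quad \frac1{F(x)}=\sum_{j=1}^J\frac{\alpha_j}{x+\lambda_j^2}, \label{eq:F}
\end{equation}
where $\alpha_j,\lambda_j>0$. Then $\psi(\omega)=\omega^2/(\chi F(\omega^2))$ is a multiplier, and the right side of (\ref{eq:fdi}) equals
\[
\chi\left[(1+\nu)z^*W_\omega z+F(\omega^2)\re z^*Az\right].
\]
If $\re z^*Az\ge0$, the bracket is at least $z^*Bz$, because $F\ge m$. If $\re z^*Az<0$, it is at least $z^*W_\omega z+\nu z^*Bz\ge z^*W_\omega z$, because $F\le\nu m$. In both cases (\ref{eq:claim}) gives (\ref{eq:fdi}).
\end{proof}

In the opposite direction, a large index produces a destabilizing cost. The Hessian of this cost has to be real, although the index is defined over $\C^n$.

\begin{proposition}[Quadratic costs]\label{prop:quadratic}
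If OAG converges for every quadratic cost in $\F_\kappa$, then $M$ is invertible and $\chi(M)\le4c(\kappa)$.
\end{proposition}
\begin{proof}
Let $\mu=\kappa^{-1/2}$, $L=\kappa^{1/2}$ and $c=c(\kappa)=2/(\mu+L)$. By assumption, $-MH$ is Hurwitz whenever $\mu I\preceq H\preceq LI$. In particular, $M$ is invertible. We first show that for real $X\in\R^{n\times k}$ and $N=X^TAX$,
\begin{equation}
\tr N\le0\ \Longrightarrow\ \sigma_{\min}(N)\le c\|X\|\|AX\|. \label{eq:compress}
\end{equation}

Suppose not. Then $N$ is invertible, and $Y=AXN^{-1}$ satisfies $X^TY=I$ and $\|X\|\|Y\|<1/c$. Multiplying $X$ by a positive number, we can arrange that $\|X\|=\|Y\|$. With $D=Y-\mu X$, the matrix $X^TD$ is symmetric and
\begin{multline*}
(L-\mu)X^TD-D^TD\\=(\mu+L)I-X^TX-Y^TY\succ0.
\end{multline*}
It follows that $X^TD\succ0$, and that
\[
H=\mu I+D(X^TD)^{-1}D^T
\]
satisfies $\mu I\preceq H\preceq LI$ and $HX=Y$. (This is the block symmetric rank-one update of quasi-Newton methods.) Now $MHX=XN^{-1}$ and $X$ has full column rank, so every eigenvalue of $N^{-1}$ is an eigenvalue of $MH$. Since $\tr N\le0$, one of them has nonpositive real part. This contradiction proves (\ref{eq:compress}).

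Let $\re z^*Az\le0$, and take $X=[\re z\ \ \im z]$. Then
\[
z^*Az=\tr N+i(N_{12}-N_{21}).
\]
Write $N=N_0+N_1$, where $N_0$ is $|z^*Az|/2$ times a rotation and $N_1$ is symmetric with eigenvalues $\pm d$, $d\ge0$. A unit eigenvector $v$ for $-d$ has $v^TNv=\frac12\tr N-d\le-d$. Applying (\ref{eq:compress}) to the column $Xv$ gives $d\le c\|X\|\|AX\|$. Applying it to $X$ then gives
\[
\tfrac12|z^*Az|\le\sigma_{\min}(N)+d\le2c\|X\|\|AX\|\le2c|z||Az|.
\]
Hence $\chi(A)\le4c$.
\end{proof}

\section{Steady-state closed-loop identification}\label{sec:id}
\subsection{System and dataset}
We use the data model of \cite{lovland}. A plant with steady-state gain $G=\Pi$ has been operated under a stabilizing controller $u=K(s)(r-y)$. Let $S$ be the steady-state closed-loop sensitivity, which equals $(I+GK)^{-1}$ for a finite controller gain $K$, and is zero under perfect tracking. The recorded steady states satisfy
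\begin{equation}
u_t=G^{-1}(I-S)(r_t-w_t),\qquad y_t=Gu_t+w_t. \label{eq:data}
\end{equation}
We assume that $I-S$ is invertible and that $(r_t,w_t)$ is stationary and ergodic. We also assume that $r_t$ and $w_t$ are uncorrelated, with zero mean and covariances $\Sigma_r,\Sigma_w\succ0$. The signal-to-noise ratio is $\Lambda=\Sigma_r(\Sigma_r+\Sigma_w)^{-1}$.

\subsection{Model convergence}
By the ergodic theorem, the least-squares estimate $\hat\Pi_T$ from $T$ samples converges almost surely to $\hat\Pi=G+\mathbb E[wu^T]\,\mathbb E[uu^T]^{-1}$. Inserting (\ref{eq:data}) gives
\begin{equation}
\hat\Pi=(I-E)G,\qquad E=(I-\Lambda)(I-S)^{-1}. \label{eq:E}
\end{equation}
This is \cite[Thm.~1]{lovland}, written in terms of the \emph{relative bias} $E$. The matrix in (\ref{eq:oag}) is thus
\begin{equation}
M=GG^T(I-E)^T=GG^T(I-S)^{-T}(\Lambda-S)^T. \label{eq:M}
\end{equation}

For a given $G$, every invertible $E$ arises from a stable loop. Take $\Sigma_r=\lambda I$, $\Sigma_w=(1-\lambda)I$ and $S=I-(1-\lambda)E^{-1}$, with $\lambda\in(0,1)$ chosen so that $S$ is invertible. For $G(s)=G/(1+s)$, the Youla controller $K(s)=Q(I-G(s)Q)^{-1}$ with $Q=G^{-1}(I-S)$ is stabilizing and has steady-state sensitivity $S$.

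\section{Stability conditions}
We now consider OAG with the limiting model (\ref{eq:E}).

\begin{theorem}[OAG convergence]\label{thm:main}
Let the matrix $M$ in (\ref{eq:M}) be invertible, let $\chi=\chi(M)$, and let $\kappa\ge1$.
\begin{enumerate}[(i)]
\item If $\chi<c(\kappa)/3$, then OAG converges exponentially for every $\phi\in\F_\kappa$.
\item If $\chi>4c(\kappa)$, then OAG fails to converge for some quadratic $\phi\in\F_\kappa$.
\item OAG converges for every $\phi\in\F$ if and only if $\chi=0$. This is equivalent to
\begin{equation}
M_s\succeq0,\quad x^TMx'=0\ \text{ for all }x,x'\in\ker M_s. \label{eq:exact}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
An eigenvalue of $M$ with nonpositive real part would give $\chi=1$. Hence (i) follows from Propositions~\ref{prop:test} and~\ref{prop:construct} with $3\chi<c_0<c(\kappa)$. Part (ii) is Proposition~\ref{prop:quadratic}, and letting $\kappa\to\infty$ in it shows that $\chi=0$ is necessary in (iii).

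If $\chi=0$, real vectors in (\ref{eq:chi}) show that $M_s\succeq0$. When $M_s\succeq0$, the feasible vectors are $z=x+ix'$ with $x,x'\in\ker M_s$, and for these $z^*Mz=2i\,x^TMx'$. So $\chi=0$ is equivalent to (\ref{eq:exact}).

Finally, assume (\ref{eq:exact}) and let $\phi\in\F$. Along any solution, $\dot\phi=-g^TM_sg\le0$, where $g=\nabla\phi(y)$. Thus the origin is stable, the solution is bounded, and $\phi(y(t))$ decreases to a limit $\phi_\infty$. The gradient of a differentiable convex function is continuous. By the Arzel\`a--Ascoli theorem, a subsequence of the shifts $y(k+\cdot)$, $k\in\mathbb N$, converges uniformly on $[0,1]$ to a solution $\bar y$ with $\phi(\bar y)\equiv\phi_\infty$. Its gradient $\bar g=\nabla\phi(\bar y)$ stays in $\ker M_s$, so
\begin{multline*}
(\bar g(t)-\bar g(0))^T(\bar y(t)-\bar y(0))\\=-\int_0^t(\bar g(t)-\bar g(0))^TM\bar g(\tau)\,d\tau=0.
\end{multline*}
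By strict convexity, $\bar y$ is constant. Then $M\bar g=0$, so $\bar y=0$ and $\phi_\infty=0$.
\end{proof}

Since (\ref{eq:C}) implies $\chi=0$, Theorem~\ref{thm:main} contains \cite[Thm.~2]{lovland}. Part (i) also carries over to finite datasets. By compactness of the unit sphere, $\chi$ is upper semicontinuous at invertible matrices. So if $\chi<c(\kappa)/3$, then almost surely, for all large $T$, the model $\hat\Pi_T$ gives convergence on all of $\F_\kappa$.

\begin{cor}[Critical condition number]\label{cor:kalman}
If OAG converges for all quadratic costs with condition number at most $144(\kappa+3)$, then it converges for every $\phi\in\F_\kappa$. If $0<\chi<1/3$, the supremum $\kappa^\star$ of the $\kappa$ for which OAG converges on all of $\F_\kappa$ satisfies
\[
\frac{4}{9\chi^2}-3\le\kappa^\star\le\frac{64}{\chi^2}.
\]
\end{cor}
\begin{proof}
Under the first assumption, Proposition~\ref{prop:quadratic} and (\ref{eq:cbounds}) give $\chi<2/(3\sqrt{\kappa+3})\le c(\kappa)/3$, so (i) applies. The bounds on $\kappa^\star$ follow by inserting (\ref{eq:cbounds}) in (i) and (ii).
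\end{proof}

We next determine when the bias rules out convergence for every cost. This includes the singular models excluded from Theorem~\ref{thm:main}.

\begin{theorem}[OAG divergence]\label{thm:never}
Suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $\det M\le0$, that is, $\det(\Lambda-S)\det(I-S)\le0$;
\item $M_s\preceq0$;
\item $M$ is symmetric and has a negative eigenvalue.
\end{enumerate}
Then there is no $\phi\in\F$ for which the origin of (\ref{eq:oag}) is even locally asymptotically stable. If none of them holds, OAG converges for some quadratic $\phi\in\F$.
\end{theorem}
\begin{proof}
If $M$ is singular, a nonzero linear function of $y$ is conserved, so the origin is not attractive. Assume that $M$ is invertible, and note that $y^T\nabla\phi(y)>0$ for $y\ne0$. The fields $-M((1-\vartheta)\nabla\phi(y)+\vartheta y)$, $\vartheta\in[0,1]$, therefore vanish only at the origin. So the origin of (\ref{eq:oag}) has topological index $(-1)^n\operatorname{sign}\det M$. An asymptotically stable equilibrium of a continuous field has index $(-1)^n$; see \cite[Thm.~52.1]{krasnoselskii} and \cite[Sec.~11.1]{coron}. This settles (a).

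Under (b), $\phi$ never decreases along solutions. Under (c), $y^TAy$ has derivative $-2y^T\nabla\phi(y)\le0$, and is negative at points arbitrarily close to the origin. Solutions starting at these points do not tend to zero.

Suppose that none of (a)--(c) holds. If $M$ is symmetric, it is positive definite and (\ref{eq:C}) applies. Otherwise, Appendix~\ref{app:basis} gives an invertible $U$ such that $U^TMU$ has positive leading principal minors. By the Fisher--Fuller theorem \cite{fisher}, for any such matrix there is a diagonal $D\succ0$ such that $DU^TMU$ has only positive eigenvalues. This product is similar to $MH$ with $H=UDU^T\succ0$, so $\phi(y)=\frac12y^THy$ gives convergence.
\end{proof}

Parts (i) and (ii) of Theorem~\ref{thm:main} differ by a factor of 12. We now turn to settings where the threshold can be found exactly. In the first, only a bound on the relative bias is known, and the model may be updated while OAG runs. Let $\kappa_G$ be the condition number of $GG^T$.

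\begin{theorem}[Bias margin]\label{thm:margin}
Let $0\le\rho<1$, and suppose that
\begin{equation}
\rho^2+a(\kappa_G)^2a(\kappa)^2<1. \label{eq:margin}
\end{equation}
Then OAG converges exponentially for every $\phi\in\F_\kappa$ and every measurable model $\hat\Pi(t)=(I-E(t))G$ with $\|E(t)\|\le\rho$. If (\ref{eq:margin}) fails, then for the same $G$ there are a data generating loop with $\|E\|\le\rho$ and a quadratic $\phi\in\F_\kappa$ for which OAG does not converge.
\end{theorem}
\begin{proof}
Write $a=a(\kappa_G)$ and $b=a(\kappa)$. Scale $P=GG^T$ so that its extreme eigenvalues are $1\pm a$, and scale $\phi$ so that $\mu=1/(1+b)$ and $L=1/(1-b)$. With $g=\nabla\phi(y)$, inequality (\ref{eq:sector}) gives $|g-y|\le b|g|$.

The dynamics are $\dot y=-Ph$, where $h=(I-E^T)g$. From $|h-g|\le\rho|g|$ we get $|h|\ge(1-\rho)|g|$ and
\[
2g^Th\ge|h|^2+(1-\rho^2)|g|^2\ge2\sqrt{1-\rho^2}\,|g||h|.
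\]
Consider
\[
V(y)=\phi(y)+\tfrac12y^T(P^{-1}-I)y.
\]
Since $\frac1{1+a}+\frac1{1+b}>1$, this function lies between two positive multiples of $|y|^2$. Moreover,
\begin{align*}
\dot V&=-g^Th+(g-y)^T(I-P)h\\
&\le-\left(\sqrt{1-\rho^2}-ab\right)|g||h|.
\end{align*}
Under (\ref{eq:margin}), this is at most a negative multiple of $|y|^2$, which proves exponential convergence.

If (\ref{eq:margin}) fails, then $ab>0$. Define $\theta\in(0,\pi/2)$ by $\cos\theta=ab$, so that $\sin\theta\le\rho$. On a plane spanned by extreme eigenvectors of $P$, we have $P=I+aZ$ with $Z=\diag(1,-1)$. Let $R_\theta$ be the rotation of this plane by $\theta$. On the plane, put
\[
E^T=I-\cos\theta\,R_\theta,\qquad H=I-bZR_\theta.
\]
On its orthogonal complement, put $E=\sin\theta\,I$ and $H=I$. Then $E$ is invertible with norm $\sin\theta$, so it arises from a stable loop by Section~\ref{sec:id}. Since $ZR_\theta$ is a symmetric reflection, $H\succ0$ has condition number $\kappa$. On the plane, $MH$ has trace $2\cos\theta(\cos\theta-ab)=0$, so $-MH$ is not Hurwitz.
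\end{proof}

For comparison, (\ref{eq:C}) holds on the whole ball $\|E\|\le\rho$ only if $\rho<\min_{g\ne0}g^TPg/(|g||Pg|)=c(\kappa_G)$. This margin vanishes as the plant becomes ill-conditioned, whereas the margin in (\ref{eq:margin}) is at least $c(\kappa)$ for every plant. For $\kappa_G=10^4$ and $\kappa=4$, the two margins are about $0.02$ and $0.8$.

\begin{cor}[Two inputs]\label{cor:planar}
Let $n=2$. Then OAG converges for every $\phi\in\F_\kappa$ if and only if
\begin{equation}
\det M>0,\qquad\lambda_{\max}(M_s)+\kappa\lambda_{\min}(M_s)>0. \label{eq:planar}
\end{equation}
\end{cor}
\begin{proof}
The second expression is $\tr MH$ for a matrix $H$ with eigenvalues $1$ and $\kappa$ which commutes with $M_s$. So (\ref{eq:planar}) is necessary. Conversely, assume (\ref{eq:planar}). After scaling, the polar decomposition of $M$ is $(I+aZ)R_\theta$, where $0\le a<1$ and $Z$ is a symmetric reflection. The eigenvalues of $M_s$ are $\cos\theta\pm a$, so (\ref{eq:planar}) says that $\cos\theta>a\cdot a(\kappa)$. Now apply Theorem~\ref{thm:margin} to the matrix $\cos\theta\,M$, with $P=I+aZ$, $E^T=I-\cos\theta\,R_\theta$ and $\rho=|\sin\theta|$.
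\end{proof}

Our last special case is perfect tracking, where $\hat\Pi=\Lambda G$. If $\Sigma_r$ and $\Sigma_w$ commute, for instance because one of them is isotropic, then $\Lambda$ is symmetric positive definite. Let $\kappa_\Lambda$ be its condition number.

\begin{theorem}[Perfect tracking]\label{thm:tracking}
Let $S=0$, and let $\Sigma_r$ and $\Sigma_w$ commute. If
\begin{equation}
c(\kappa_G)^2+c(\kappa_\Lambda)^2+c(\kappa)^2>1, \label{eq:three}
\end{equation}
then OAG converges exponentially for every $\phi\in\F_\kappa$. For every $n\ge2$ and every triple $(\kappa_G,\kappa_\Lambda,\kappa)$ violating (\ref{eq:three}), there are such a system and a quadratic $\phi\in\F_\kappa$ for which OAG does not converge.
\end{theorem}
\begin{proof}
The matrix $M=GG^T\Lambda$ has positive eigenvalues, so it suffices to verify (\ref{eq:popov}). After scaling, $A=Q_2Q_1$, where $Q_1$ and $Q_2$ are the positive multiples of $(GG^T)^{-1}$ and $\Lambda^{-1}$ whose extreme eigenvalues have product one. With $c_1=c(\kappa_G)$ and $c_2=c(\kappa_\Lambda)$, we have
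\begin{equation}
c_j(I+Q_j^2)\preceq2Q_j. \label{eq:Qj}
\end{equation}
Fix $z_0\ne0$, and let $z_1=Q_1z_0$, $z_2=Q_2z_1$ and $e_j=z_j/|z_j|$. Write $e_0^*e_2=\xi+i\eta$. For $j=1,2$, define the real numbers
\[
\gamma_j=e_{j-1}^*e_j,\quad k_j=c_j|z_{j-1}|/|z_j|,\quad d_j=k_j-\gamma_j.
\]
Evaluating (\ref{eq:Qj}) at $z_{j-1}$ gives $\gamma_j^2-d_j^2=2k_j\gamma_j-k_j^2\ge c_j^2$. The Gram determinant of $e_0,e_1,e_2$ and the squared norm of $d_2e_0+\xi e_1+d_1e_2$ are nonnegative:
\begin{align*}
0&\le1-\gamma_1^2-\gamma_2^2-\xi^2-\eta^2+2\gamma_1\gamma_2\xi,\\
0&\le d_1^2+d_2^2+\xi^2+2(k_1k_2-\gamma_1\gamma_2)\xi.
\end{align*}
Adding these, we obtain
\[
\eta^2\le1-c_1^2-c_2^2+2c_1c_2\,\xi\,|z_0|/|z_2|.
\]
By (\ref{eq:three}), there is $c_0\in(0,c(\kappa))$ with $c_0^2\ge1-c_1^2-c_2^2$. Multiplying by $|z_0|^2|z_2|^2$ then gives (\ref{eq:popov}) with $\beta=2c_1c_2$, and Proposition~\ref{prop:test} applies.

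If (\ref{eq:three}) fails, the numbers $a_1=a(\kappa_G)$, $a_2=a(\kappa_\Lambda)$ and $a_3=a(\kappa)$ satisfy $\sum a_j^2\ge2$. Each is less than one, so any two have sum greater than one. They are therefore the lengths of three vectors $(p_j,q_j)\in\R^2$ with sum zero. The matrices
\[
P_j=\begin{bmatrix}1+p_j&q_j\\q_j&1-p_j\end{bmatrix}\succ0
\]
have condition numbers $\kappa_G$, $\kappa_\Lambda$ and $\kappa$, and
\[
\tr P_1P_2P_3=2+2\sum_{j<l}(p_jp_l+q_jq_l)=2-\sum_j a_j^2\le0.
\]
Pad each $P_j$ with an identity block if $n>2$. Take $G=P_1^{1/2}$, $\Sigma_r=P_2/2$, $\Sigma_w=I-P_2/2$ and $\phi(y)=\frac12y^TP_3y$. Then $\Lambda=P_2/2$, and $-MP_3$ is not Hurwitz.
\end{proof}

\begin{example}\label{ex:tracking}
It is remarked in \cite[Sec.~IV]{lovland} that under perfect tracking, (\ref{eq:C}) holds whenever $\Lambda\succ0$. This is true for $n=1$, but not in general. Let $S=0$, $\Sigma_r=\diag(9,1)$, $\Sigma_w=\diag(1,9)$ and $\phi(y)=\frac12y^THy$, with
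\[
G=\begin{bmatrix}3&2\\2&3\end{bmatrix},\qquad H=\begin{bmatrix}1&-3\\-3&10\end{bmatrix}.
\]
Then $\Lambda=\diag(0.9,0.1)$, $\det MH>0$ and $\tr MH=-11.3$. Every trajectory which does not start at the optimum is unbounded.
\end{example}

\begin{example}\label{ex:monotone}
Let $M_\delta=\left[\begin{smallmatrix}\delta&-1\\1&0\end{smallmatrix}\right]$ with $\delta>0$. Condition (\ref{eq:C}) fails, but (\ref{eq:exact}) holds, so OAG converges on all of $\F$. A monotonicity certificate for $\F_\kappa$, as in \cite{colombino}, requires a single $X\succ0$ with $(XM_\delta H)_s\succeq0$ for all $I\preceq H\preceq\kappa I$. For any $\kappa>1$, there is no such $X$ when $\delta$ is small. Otherwise, a normalized limit $X_0\ne0$ as $\delta\to0$ would make $y^TX_0y$ nonincreasing, hence constant, on the closed orbits of $\dot y=-M_0Hy$. These are the level sets of $y^THy$, so $X_0$ would be a multiple of every admissible $H$.
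\end{example}

\begin{example}
In \cite[Ex.~2]{lovland}, condition (\ref{eq:C}) fails once the disturbance variance $\sigma_w^2$ exceeds about $13.7$. At $\sigma_w^2=17$, the data of that example give
\[
M=\frac1{379}\begin{bmatrix}297&42\\869&544\end{bmatrix}.
\]
The eigenvalues of $379M_s$ are about $892.4$ and $-51.4$. By Corollary~\ref{cor:planar}, OAG converges on all of $\F_\kappa$ exactly when $\kappa<\kappa^\star\approx17.3$.
\end{example}

\section{Concluding remarks}
A model identified in closed loop can violate (\ref{eq:C}) and still give global convergence for a large class of costs. The index $\chi$ measures the size of this class: the critical condition number is of order $\chi^{-2}$ in every dimension, and it is infinite exactly when $\chi=0$.

For an individual system with $n\ge3$ and finite $\kappa$, Theorem~\ref{thm:main} leaves the range $c(\kappa)/3\le\chi\le4c(\kappa)$ undecided, and we do not claim that its constants are optimal. Corollary~\ref{cor:planar} shows that quadratic costs are exactly the worst case for $n=2$. We do not know whether this remains true for $n=3$. Extensions to input constraints and nonlinear plants are also open.

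\appendix
\subsection{Proof of Proposition~\ref{prop:test}}\label{app:test}
Let $c=c(\kappa)$, and scale $\phi$ so that $\mu L=1$, which gives $\mu+L=2/c$. The costs $\phi_\vartheta(y)=\frac12(1-\vartheta)|y|^2+\vartheta\phi(y)$, $\vartheta\in[0,1]$, all satisfy (\ref{eq:sector}) with these $\mu$ and $L$. The constants $C_1,C_2,C_3$ below do not depend on $\vartheta$.

\emph{Step 1: a uniform inequality.} For $\omega\in\R$, let
\[
b_\omega(z)=c\,z^*W_\omega z-2\omega\im z^*Az.
\]
By (\ref{eq:fdi}),
\[
\psi(\omega)b_\omega(z)+\omega^2\re z^*Az\ge(c-c_0)\psi(\omega)z^*W_\omega z.
\]
We have $b_\omega(z)\ge-z^*W_\omega z$ for all $\omega$, and $b_\omega(z)\ge\frac c2z^*W_\omega z$ for $|\omega|\le\omega_0:=c/(4\|A\|)$. Put $\eta=\frac12(c-c_0)\psi(\omega_0)>0$ and $\psi_1=\psi+\eta$. Since $\psi$ is nondecreasing in $|\omega|$, it follows that for all $\omega$ and $z$,
\begin{equation}
\psi_1(\omega)b_\omega(z)+\omega^2\re z^*Az\ge\tfrac{c\eta}2\,z^*W_\omega z. \label{eq:uniform}
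\end{equation}

\emph{Step 2: an a priori bound.} Let $y:\R\to\R^n$ be locally absolutely continuous, with $\|y\|_{1,2}^2:=\int(|y|^2+|\dot y|^2)<\infty$. Put $g=\nabla\phi_\vartheta(y)$ and $f=A\dot y+g$. Denote unitary Fourier transforms by a tilde, and let
\[
q(\omega)=c(|\tilde y|^2+|\tilde g|^2)-2\re\tilde y^*\tilde g.
\]
Integrate (\ref{eq:sector}) over $t$ for the pairs $(y(t),0)$ and $(y(t),y(t-\tau))$. By Plancherel's theorem, $\int q\,d\omega\le0$ and $\int(1-\cos\omega\tau)q\,d\omega\le0$ for every $\tau$. Since
\[
\frac{\omega^2}{\omega^2+\lambda^2}=\int_0^\infty\lambda e^{-\lambda\tau}(1-\cos\omega\tau)\,d\tau,
\]
we get $\int\psi_1q\,d\omega\le0$. Inserting $\tilde g=\tilde f-i\omega A\tilde y$ in $q$ gives
\[
b_\omega(\tilde y)\le q+2|\tilde f|\left(|\tilde y|+|\omega||A\tilde y|\right).
\]
Furthermore, $\int\dot y^Tg\,dt=0$, because $\phi_\vartheta(y(t))\to0$ as $t\to\pm\infty$. Hence
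\[
\int\omega^2\re\tilde y^*A\tilde y\,d\omega=\int\dot y^TA\dot y\,dt=\int\dot y^Tf\,dt.
\]
Now integrate (\ref{eq:uniform}) with $z=\tilde y(\omega)$. Since $\psi_1$ is bounded and $A$ is invertible, we obtain $\|y\|_{1,2}^2\le C_1\|f\|_{L^2}\|y\|_{1,2}$, that is,
\begin{equation}
\|y\|_{1,2}\le C_1\|f\|_{L^2}. \label{eq:apriori}
\end{equation}

\emph{Step 3: continuation.} Suppose that (\ref{eq:oag}) is globally exponentially stable for $\phi_\vartheta$. Extend a solution to $t<0$ by $y(t)=e^ty(0)$. Then $f=0$ for $t>0$, and $\|f\|_{L^2}\le(\|A\|+L)|y(0)|$. By (\ref{eq:apriori}),
\[
\sup_t|y(t)|\le\|y\|_{1,2}\le C_2|y(0)|.
\]
By time invariance, $|y(t_1)|\le C_2|y(t)|$ for $0\le t\le t_1$. Squaring and integrating over $t$ gives $t_1|y(t_1)|^2\le C_2^4|y(0)|^2$. So $|y(t_1)|\le|y(0)|/4$ for $t_1=16C_2^4$.

The vector fields for $\phi_\vartheta$ and $\phi_{\vartheta'}$ are uniformly Lipschitz, vanish at the origin, and differ by at most $C_3|\vartheta-\vartheta'||y|$. By Gr\"onwall's inequality, there is $\delta>0$, independent of $\vartheta$, such that all solutions for $\phi_{\vartheta'}$ satisfy $|y(t_1)|\le|y(0)|/2$ when $|\vartheta-\vartheta'|\le\delta$. This gives global exponential stability for $\phi_{\vartheta'}$. The property holds at $\vartheta=0$ since $-M$ is Hurwitz, and finitely many steps reach $\vartheta=1$.

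\subsection{Derivation of (\ref{eq:F})}\label{app:rational}
By (\ref{eq:m}), $m$ is the pointwise minimum of affine functions $p_v+q_vx$ with $p_v,q_v>0$. With $t=x/(1+x)$,
\[
\frac{m(x)}{1+x}=\min_v\left[(1-t)p_v+tq_v\right].
\]
The right side is the reciprocal of the largest eigenvalue of $-((1-t)I+tA^TA)^{-1}A_s$, so it is continuous and positive on the closed interval $[0,1]$. Since $\nu/2>1$, compactness gives finitely many of the affine functions whose minimum $m_1$ satisfies $m\le m_1\le\frac\nu2m$ on $[0,\infty)$.

The function $m_1$ is concave and piecewise affine, with positive intercept and positive final slope. Hence
\[
m_1(x)=p+qx+\sum_{j=1}^{J-1}\beta_j\min\{x,x_j\},
\]
with $p,q,\beta_j>0$ and distinct $x_j>0$. Define
\[
F(x)=2\Big(p+qx+\sum_{j=1}^{J-1}\beta_j\frac{xx_j}{x+x_j}\Big).
\]
Since $xx_j/(x+x_j)$ lies between $\frac12\min\{x,x_j\}$ and $\min\{x,x_j\}$, we have $m_1\le F\le2m_1$. Thus $m\le F\le\nu m$.

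The poles $-x_j$ cut the real line into $J$ intervals. On each of them $F'>0$, and $F$ runs from $-\infty$ to $+\infty$. So $F$ has $J$ simple real zeros. They are negative, because $F>0$ on $[0,\infty)$, and we call them $-\lambda_j^2$. The numerator of $F$ has degree $J$, so there are no other zeros. Since $1/F$ vanishes at infinity, its partial fraction expansion is the one in (\ref{eq:F}), with $\alpha_j=1/F'(-\lambda_j^2)>0$.

\subsection{Derivation of the basis in Theorem~\ref{thm:never}}\label{app:basis}
Let $M\ne M^T$, $\det M>0$ and $M_s\not\preceq0$. Call $v\in\R^n$ \emph{positive} if $v^TMv>0$. We construct $U$ by induction on $n$. For $n=2$, any invertible $U$ with a positive first column works. Let $n\ge3$.

We first show that there are positive $v,v'$ with $v^TMv'=0$. If $M_s$ has two positive eigenvalues, both vectors can be chosen in a plane on which $M_s$ is positive definite. Otherwise, the positive vectors form two opposite open convex cones $\pm\mathcal K$. Suppose that no such pair exists. By connectedness, $v^TMv'\ge0$ for all $v,v'\in\overline{\mathcal K}$. A vector $v'\in\ker M_s$ has $\pm v'\in\overline{\mathcal K}$, so $Mv'=0$ and $v'=0$. Thus $M_s$ is invertible, and the boundary of $\mathcal K$ is smooth away from the origin. At a boundary point $v'\ne0$, the function $v\mapsto v^TMv'$ is nonnegative on $\mathcal K$ and vanishes at $v'$. So $Mv'$ is parallel to the normal $M_sv'$, and $v'$ is an eigenvector of $M_s^{-1}M$. For $n\ge3$, the nonzero boundary points form a connected set which spans $\R^n$. The eigenvalue is therefore the same for all of them, and $M$ is a multiple of $M_s$. This contradicts $M\ne M^T$.

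It follows that the set of positive $v'$ for which the hyperplane $(Mv')^\perp$ contains a positive vector is nonempty. This set is also open. The nonzero skew form $M-M^T$ can vanish identically on a hyperplane $x^\perp$ only if it has rank two and $x$ lies in its range. Since $n\ge3$, we can choose $v'$ in our open set so that the form does not vanish on $(Mv')^\perp$.

Let the columns of $U_1$ be a basis of this hyperplane, and let $U=[U_1\ \ v']$. Then $U$ is invertible, and $U^TMU$ is block triangular because $U_1^TMv'=0$. Hence
\[
\det(U_1^TMU_1)\;v'^TMv'=(\det U)^2\det M>0.
\]
So $U_1^TMU_1$ is nonsymmetric, has positive determinant and has a positive vector. By induction, $U_1$ can be chosen so that the leading principal minors of $U_1^TMU_1$ are positive. The same then holds for $U^TMU$.

\end{document}
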